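# Minimax Analysis of Density-Difference and $L_1$-Distance Estimators in Compact Models under Heavy Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $L_1$-distance between two distributions can be estimated by modeling only the difference of their densities. Kanamori and Sugiyama showed that, in non-scale models, the pseudo-spherical estimator of this difference is insensitive to distant outliers when both samples contain the same infinitesimal fraction of them. We treat finite samples, of size at least $N$, with unequal contamination ratios up to any $\varepsilon<1$. For compact models that satisfy a Vapnik–Chervonenkis condition and keep the distance away from two, we bound the minimax error above and below by a single modulus of continuity. We then specialize to outliers that are distant or form a bounded number of tight clusters. In a neighborhood of a regular parameter of a smooth non-scale model, our estimator has no bias at the population level and converges at the rate $N^{-1/2}$. For differences of two normal densities, the minimax rate is $N^{-1/2}+\varepsilon^{5/6}N^{-1/12}$. Here the dimension is fixed, the parameter set is compact with non-empty interior, the common part of the two densities is unrestricted, and $\varepsilon$ is bounded away from one. In the univariate log-quadratic density-ratio model with equal sample sizes, the minimax rate for the distance is $N^{-1/2}+\varepsilon$.

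**Keywords:** density difference; density ratio; $L_1$-distance; redescending property; heavy contamination; minimax rate

## 1. Introduction

Many problems in data analysis call for a measure of how far apart two sampled distributions are. For densities $p$ and $q$, the $L_1$-distance can be computed from a model of the difference $p-q$ or from a model of the ratio $p/q$, and neither approach needs a model of the individual densities [1,2]. Since data often contain outliers, it matters how much contamination each approach can tolerate.

Kanamori and Sugiyama [1] studied this question through influence functions. Their Theorem 1 shows that the pseudo-spherical score gives a redescending estimator of the density difference in models without a scale parameter: the first-order effect of an outlier vanishes as the outlier moves to infinity. The result concerns populations and infinitesimal contamination. It also needs the two contamination ratios to be equal, and it does not say how accurate an estimator can be.

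In this paper, we remove these three restrictions and determine the optimal accuracy. Let $N$ be the smaller sample size and let $\varepsilon<1$ bound both contamination ratios. Let $\eta\le\varepsilon$ bound the fraction of observations that are outliers but lie outside one unknown outlier region, such as the exterior of a large ball together with a few small balls. Our results are as follows.

- For compact models satisfying a Vapnik–Chervonenkis (VC) condition, with distances bounded away from two, one modulus of continuity bounds the minimax error from both sides (Theorem 1). With $\eta=0$, uniformly consistent estimation of the difference is possible exactly when a non-scale condition holds (Corollary 1).
- Assume the non-degeneracy condition of [1, Theorem 1] and continuous differentiability in $L_1$. On a neighborhood of the parameter, one estimator has error $O((\eta+N^{-1/2})/(1-\varepsilon))$ for all $\varepsilon$ and $\eta$. Adding distant points to either sample does not change it (Theorem 2).
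- Analytic models on compact connected semialgebraic parameter sets, with distances less than two, have a minimax rate with a rational exponent (Theorem 3).
- For the normal-difference model used in [1], on a compact parameter set with non-empty interior, the minimax rate is $\delta+\varepsilon^{5/6}\delta^{1/6}$, where $\delta=\eta+N^{-1/2}$ (Theorem 4). This holds in every fixed dimension, for $\varepsilon$ bounded away from one. In this model, the pseudo-spherical functional has maximum bias at least of order $\eta^{1/6}$ under arbitrary contamination of ratio $\eta$, although order $\eta$ is attainable (Corollary 2).

Several lines of earlier work are relevant. For one sample, heavy contamination was studied in [3,4], where a free scale absorbs the contamination ratio. We use this idea with one scale for each sample. The closest two-sample results known to us are those of Nagumo and Fujisawa [5,6], who allow unequal heavy contamination and give non-asymptotic upper bounds. They estimate the parameter of a density ratio, whose shape is unchanged when $p$ and $q$ are multiplied by different constants. A density difference has no such invariance.

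Our estimator builds on minimum distance estimation over VC classes [7,8]. Moduli of continuity are an established tool for minimax and robust estimation [9,10], and structured contamination is compared with arbitrary contamination in [11]. The exponent $1/12$ is known from the work of Hardt and Price [12] on the parameters of a mixture of two normal distributions. We follow their general strategy of moment matching, compactness, and separate treatment of mean and variance differences. Our weights have opposite signs and sum to zero, so their theorems do not apply, and we prove the inequality that we need.

Section 2 sets up the problem, and Section 3 defines the estimator. Section 4 introduces the modulus and states the main theorem. Section 5 treats non-scale models, Section 6 treats scale models and density ratios, and Section 7 concludes. The main proofs are in the appendices.

## 2. Estimation of $L_1$-Distance under Heavy Contamination

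### 2.1. Density-Difference Models

We write $\|h\|$ for the norm of $L_1(\mathbb R^d)$ and $h(A)$ for $\int_A h\,dx$. A *model* is a compact set $\mathcal M\subset L_1(\mathbb R^d)$ whose elements satisfy $\int f\,dx=0$ and $\|f\|\le2$. The true densities $p,q$ are restricted only by
$$f=p-q\in\mathcal M .$$
As in [1], the model is semi-parametric, because the common part $\min(p,q)$ is unspecified. The targets are $f$ and the distance $\|f\|$, with the losses
$$L_{\rm diff}(f,g)=\|f-g\|,\qquad L_{\rm dist}(f,g)=\big|\,\|f\|-\|g\|\,\big|.$$
The symbol $L$ stands for either loss.

### 2.2. Contamination

We observe two independent i.i.d. samples,
$$x_1,\dots,x_n\sim P=(1-\varepsilon_p)p+\varepsilon_pH_p,\qquad y_1,\dots,y_m\sim Q=(1-\varepsilon_q)q+\varepsilon_qH_q,\tag{1}$$
where $H_p,H_q$ are probability measures. Put $N=\min(n,m)$.

Let $\mathcal B$ be a non-empty countable family of Borel sets of positive Lebesgue measure, called *outlier regions*. For $0\le\eta\le\varepsilon<1$, let $\mathcal C(\varepsilon,\eta)$ consist of all configurations (1) with $p-q\in\mathcal M$ and $\varepsilon_p,\varepsilon_q\le\varepsilon$, such that
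$$\varepsilon_pH_p(B^c)\le\eta\quad\text{and}\quad\varepsilon_qH_q(B^c)\le\eta\qquad\text{for some }B\in\mathcal B .$$
The region $B$ is unknown. Genuine observations may also fall in it.

**Example 1** (Arbitrary outliers). *The class $\mathcal C(\varepsilon,\varepsilon)$ is Huber's contamination model, with no restriction on $H_p$ and $H_q$.*

**Example 2** (Distant or clustered outliers). *Let $\mathcal B(R,b,J)$ consist of the unions of $\{|x|>R\}$ with $J\ge0$ open balls of radius $b$ and rational centers. Then $\mathcal C(\varepsilon,0)$ allows any outliers beyond radius $R$, together with $J$ tight clusters at unknown locations. For $J\ge2$, it contains the point-mass contamination of [1] for every position of the two outliers.*

The minimax risk is
$$\mathcal R(\varepsilon,\eta)=\inf_{\hat f}\ \sup_{\mathcal C(\varepsilon,\eta)}\mathbb E\,L(\hat f,f).$$
The infimum runs over all estimators, including those with values outside $\mathcal M$. We add the subscript "diff" or "dist" to specify the loss.

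## 3. Direct Estimation of Density Differences with Two Unknown Scales

Deleting an outlier region leaves pieces of $(1-\varepsilon_p)p$ and $(1-\varepsilon_q)q$. If the two ratios differ, the difference of these pieces contains a multiple of an unknown density. Our estimator uses the fact that this extra term has one sign, whereas every non-zero linear combination of model elements takes both signs.

Call $\pm(f-cg)$, with $f,g\in\mathcal M$ and $0\le c\le1$, a *secant* of the model.

**Assumption 1.** *There is a countable class $\mathcal A$ of Borel sets, of VC dimension at most $V$ with $1\le V<\infty$, that has the following property. For every secant $h$ and all $B,B'\in\mathcal B$, some $A\in\mathcal A$ disjoint from $B\cup B'$ satisfies $h(A)\ge\|h\|/4$.*

We verify the assumption for all the models below by means of the next lemma, which is proved in Appendix A.

**Lemma 1.** *Let $\mathcal E\subset L_1$ be a finite-dimensional space of functions with integral zero. Suppose that every secant $h$ is within distance $\|h\|/10$ of $\mathcal E$. Then, for each $J$, Assumption 1 holds for $\mathcal B(R,b,J)$ whenever $R$ is large enough and $b>0$ is small enough.*

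Let $I_\varepsilon=[1,1/(1-\varepsilon)]$ for $\varepsilon<1$, and let $I_1=(0,\infty)$. With the empirical distributions $\hat P,\hat Q$, define
$$T_\varepsilon(g)=\inf_{s,t\in I_\varepsilon,\ B\in\mathcal B}\ \ \sup_{A\in\mathcal A,\ A\cap B=\emptyset}\big|s\hat P(A)-t\hat Q(A)-g(A)\big|,\qquad \hat f_\varepsilon\in\operatorname*{arg\,min}_{g\in\mathcal M}T_\varepsilon(g).\tag{2}$$
The function $T_\varepsilon$ is 1-Lipschitz, so the minimum is attained. Ties are broken by a fixed measurable rule that depends only on the set of minimizers. The *population version* of $\hat f_\varepsilon$ uses $P,Q$ in place of $\hat P,\hat Q$.

The estimator never uses $\eta$. The version $\hat f_1$ does not use a bound on the contamination ratios either.

## 4. Robustness Measure

The influence function describes one estimator to first order. We replace it by a quantity that belongs to the model:
$$\omega(\varepsilon,\delta)=\max\big\{L(f,g):\ f,g\in\mathcal M,\ \ \|f-cg\|\le\delta\ \text{ for some }c\in[1-\varepsilon,1]\big\}.\tag{3}$$
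This modulus measures how different two elements can be when one is close to a shrunken copy of the other. Our main theorem shows that it governs the best possible error. The proof is given in Appendix B.

**Theorem 1.** *Let $0\le\eta\le\varepsilon<1$.*

*(i) Suppose that Assumption 1 holds, and let $\varepsilon'\in[\varepsilon,1]$. For every configuration in $\mathcal C(\varepsilon,\eta)$,*
$$L(\hat f_{\varepsilon'},f)\le\omega\Big(\varepsilon',\ \frac{16(\eta+Z)}{1-\varepsilon}\Big).\tag{4}$$
*Here $Z\ge0$ is a random variable such that, with an absolute constant $C$,*
$$\mathbb EZ\le C\sqrt{V/N},\qquad \Pr\big\{Z>C\sqrt{(V+u)/N}\big\}\le e^{-u}\quad(u>0).$$
*For the population version, (4) holds with $Z=0$.*

*(ii) Suppose that $\|f\|\le2(1-\rho)$ for all $f\in\mathcal M$, where $\rho>0$. Put*
$$\omega_0=\omega\Big(\varepsilon,\ \tfrac12\rho(1-\varepsilon)\big(\eta+N^{-1/2}\big)\Big).$$
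*Every estimator has loss at least $\omega_0/2$ with probability at least $1/4$ under some configuration in $\mathcal C(\varepsilon,\eta)$. In particular, $\mathcal R(\varepsilon,\eta)\ge\omega_0/8$.*

For $\varepsilon'=\varepsilon$, the two bounds are the same function, evaluated at arguments of order $\eta+N^{-1/2}$. At a fixed confidence level, the ratio of the arguments is bounded in terms of $V$, $\rho$ and $1-\varepsilon$.

**Corollary 1.** *Under the assumptions of both parts of Theorem 1, $\mathcal R_{\rm diff}(\varepsilon,0)\to0$ as $N\to\infty$ if and only if*
$$cg\notin\mathcal M\qquad\text{for all }g\in\mathcal M\setminus\{0\}\text{ and }c\in[1-\varepsilon,1).\tag{5}$$

Indeed, $\omega_{\rm diff}$ is bounded, and by compactness $\omega_{\rm diff}(\varepsilon,\delta)$ decreases to $\omega_{\rm diff}(\varepsilon,0)$ as $\delta\downarrow0$. This limit is zero exactly when (5) holds.

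The non-scale assumption of [1] implies (5) for every $\varepsilon<1$. In the setting of Corollary 1, it therefore gives uniform consistency even when most observations are outliers.

## 5. Robustness under Non-Scale Models

In this section, we evaluate the modulus for three kinds of models. Throughout, $J$ is fixed and $\mathcal B=\mathcal B(R,b,J)$. The notation $\asymp$ means equality up to positive constant factors.

### 5.1. Regular Models

We begin with the local setting of [1, Theorem 1]. The following result is proved in Appendix C.

**Theorem 2.** *Let $\theta\mapsto f_\theta$ be a family of density differences that is continuously differentiable, as a map into $L_1$, near $\theta^*\in\mathbb R^k$. Suppose that*
$$f_{\theta^*},\ \partial_1f_{\theta^*},\dots,\partial_kf_{\theta^*}\quad\text{are linearly independent.}\tag{6}$$
*Then there are a closed ball $\Theta$ around $\theta^*$ and constants $R,b,C>0$ such that $\mathcal M=\{f_\theta:\theta\in\Theta\}$ satisfies Assumption 1, and the estimator $\hat f_1=f_{\hat\theta}$ has the following properties.*

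*(i) For all $0\le\eta\le\varepsilon<1$ and every configuration in $\mathcal C(\varepsilon,\eta)$ with $p-q=f_\theta$,*
$$\mathbb E|\hat\theta-\theta|\le C\,\frac{\eta+N^{-1/2}}{1-\varepsilon}.$$
*The population version has error at most $C\eta/(1-\varepsilon)$.*

*(ii) The estimate is unchanged when any number of points with $|x|>R$ is added to either sample.*

*If also $\|f_{\theta^*}\|<2$, then $\Theta$ and $C$ can be chosen so that every estimator of $\theta$ has maximum risk at least $C^{-1}(1-\varepsilon)(\eta+N^{-1/2})$.*

Condition (6) follows from the hypotheses on the pseudo-spherical score in [1, Theorem 1]. To see this, let $f=f_{\theta^*}\ne0$ and let $\alpha$ be the parameter of the score. The Hessian of the score is a positive multiple of the Gram matrix of the $\partial_if$ in $L_2(|f|^{\alpha-1}dx)$, after $f$ has been projected out. If the Hessian is invertible, (6) holds.

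The conclusion of [1] is that the derivative of the bias at $\varepsilon=0$ tends to zero as the outliers recede. In Theorem 2, the population bias itself is zero for all $\varepsilon_p,\varepsilon_q<1$ once the outliers pass a fixed radius. For $J\ge2$, it is zero for point masses at any position.

The pseudo-spherical estimator does need equal ratios. Its influence function [1, Equation (13)] has the form $\psi(z_p)-\psi(z_q)$, where $\psi$ vanishes at infinity and $\int\psi(p-q)\,dx=0$. If only the first sample is contaminated, the same calculation gives $\psi(z_p)-\int\psi p\,dx$. When $\|f\|<2$, the common part of $p$ and $q$ can be placed anywhere, so the last integral does not vanish in general.

### 5.2. Analytic Models

Condition (6) can fail, or degenerate, in parts of a parameter space. For analytic models, a uniform result holds without it. We call a map into a Banach space *analytic* if it is locally the sum of an absolutely convergent power series. The next theorem is proved in Appendix D.

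**Theorem 3.** *Let $\Theta\subset\mathbb R^k$ be compact, connected and semialgebraic, and let $\theta\mapsto f_\theta$ be analytic from a neighborhood of $\Theta$ into $L_1$. Suppose that $\mathcal M=\{f_\theta:\theta\in\Theta\}$ has more than one element and consists of density differences of norm less than two. Then Assumption 1 holds for all large $R$ and small $b$. For such $R,b$ and each fixed $\varepsilon<1$, there is a rational number $\gamma\in[0,1]$ such that*
$$\mathcal R_{\rm diff}(\varepsilon,\eta)\asymp\big(\eta+N^{-1/2}\big)^\gamma$$
*uniformly in $\eta\in[0,\varepsilon]$ and $N\ge1$. This rate is attained by $\hat f_\varepsilon$, and $\gamma>0$ if and only if (5) holds.*

### 5.3. Difference of Two Normal Densities

The example of a non-scale model in [1] is the difference of two normal densities. We determine its rate, including the dependence on $\varepsilon$.

Let $\phi_\xi$ be the normal density on $\mathbb R^d$ with parameter $\xi=(\mu,\Sigma)$. Let $K$ be a compact set of such parameters, with $\Sigma$ positive definite, and suppose that $K$ has non-empty interior. Put
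$$\mathcal M=\{\phi_{\xi_1}-\phi_{\xi_2}:\ \xi_1,\xi_2\in K\}.\tag{7}$$
Only the difference is modeled, so $p$ and $q$ need not be normal. The next theorem is proved in Appendix E.

**Theorem 4.** *The model (7) satisfies Assumption 1 for all large $R$ and small $b$. Fix such $R,b$, and fix $\varepsilon_0\in(0,1)$. Uniformly in $0\le\eta\le\varepsilon\le\varepsilon_0$ and $N\ge1$,*
$$\mathcal R_{\rm diff}(\varepsilon,\eta)\asymp\mathcal R_{\rm dist}(\varepsilon,\eta)\asymp\delta+\varepsilon^{5/6}\delta^{1/6},\qquad\delta=\eta+N^{-1/2}.\tag{8}$$
*Both rates are attained by $\hat f_\varepsilon$. The constants depend only on $d,K,R,b,J$ and $\varepsilon_0$.*

For $\eta=0$, the rate is $N^{-1/2}+\varepsilon^{5/6}N^{-1/12}$. Thus, a fixed positive bound on the fraction of distant outliers preserves consistency, but it slows the minimax rate to $N^{-1/12}$. This remains true however distant the outliers are required to be.

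The same modulus shows that rejecting distant outliers has a cost against other contamination.

**Corollary 2.** *In the setting of Theorem 4, consider either a functional of $(P,Q)$ that returns $p-q$ on all of $\mathcal C(\varepsilon_0,0)$, or the pseudo-spherical functional on $\mathcal M\setminus\{0\}$ with any $\alpha>0$. For $0<\eta\le\varepsilon_0$, its maximum error in the $L_1$-distance over $\mathcal C(\eta,\eta)$ is at least a positive constant times $\eta^{1/6}$. The population version of $\hat f_\eta$ has error $O(\eta)$ on the same class.*

The proof is at the end of Appendix E.

The experiments in [1] use $f(x)=\phi(x)-\phi(x-1)$, where $\phi$ is the standard normal density. They report relative errors above $0.4$ for the pseudo-spherical estimator even with 10,000 clean observations per sample, and attribute this to the size of $\alpha$. The geometry of the model suggests another cause. Apply the corrected trapezoidal rule to $f(x)=\int_0^1\phi'(x-t)\,dt$. It shows that the distance from $f$ to the span of its four parameter derivatives is at most
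$$\|\phi^{(5)}\|/720\le\sqrt{120}/720<0.02\,\|f\|.$$
Condition (6) therefore nearly fails at this point, whatever score is used. We have not tested this explanation numerically.

## 6. Robustness under Scale Models and Density-Ratio Models

### 6.1. Scale Models

Let $\mathcal E\ne\{0\}$ be a finite-dimensional space of integrable functions with integral zero, and let $\mathcal M=\{f\in\mathcal E:\|f\|\le1\}$. Choose $R$ and $b$ by Lemma 1.

The triangle inequality gives $\omega(\varepsilon,\delta)\le\varepsilon+\delta$. Multiples of one unit vector give $\omega(\varepsilon,\delta)\ge\max(\varepsilon,\delta)$ for $\delta\le1$. By Theorem 1, for either loss and $\varepsilon\le\varepsilon_0<1$,
$$\mathcal R(\varepsilon,\eta)\asymp\varepsilon+N^{-1/2}.$$
A bias of order $\varepsilon$ was found for the density-power score in [1, Equation (16)]. The display shows that no estimator avoids it when only an upper bound on the contamination ratio is known.

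### 6.2. Density-Ratio Approach

Now replace the condition $p-q\in\mathcal M$ by the ratio model used in the experiments of [1]:
$$p(x)=\exp(\theta_0+\theta_1x+\theta_2x^2)\,q(x),\qquad x\in\mathbb R,\quad\theta\in\mathbb R^3.\tag{9}$$
The following result is proved in Appendix F.

**Proposition 1.** *Let $n=m=N$ and $\mathcal B=\mathcal B(R,b,J)$, with any $R,b,J$. Under (9), the minimax risk for $\|p-q\|$ is of order $\varepsilon+N^{-1/2}$ for all $0\le\eta\le\varepsilon<1$, with absolute constants.*

The lower bound uses a single fixed ratio, so it is consistent with the positive results on ratio estimation in [5,6].

Theorem 4 and Proposition 1 give a minimax form of the comparison made in [1]. Against a fixed fraction of distant outliers, the distance can be estimated with vanishing maximum risk in the difference model (7), but not in the ratio model (9). Against arbitrary outliers, where $\eta=\varepsilon$, both models have the rate $\varepsilon+N^{-1/2}$.

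## 7. Conclusions

We extended the redescending property for density differences to finite samples with heavy and unequal contamination. Under the assumptions of Theorem 1, the attainable error is described by the modulus (3). Near a regular parameter, distant outliers can be rejected exactly while the parametric rate is kept. Over the normal-difference model (7), the rate is $N^{-1/2}+\varepsilon^{5/6}N^{-1/12}$, and exact rejection increases the maximum bias under arbitrary contamination.

Our results concern statistical accuracy, and we do not claim that (2) can be computed efficiently. Efficient algorithms, non-compact models, and the dependence of (8) on the dimension remain to be studied.

## A. Proof of Lemma 1

The unit sphere of $\mathcal E$ is compact in $L_1$, so it is tight and uniformly integrable. For large $R$ and small $b$, we therefore have $\int_B|e|\,dx\le\|e\|/32$ for all $e\in\mathcal E$ and $B\in\mathcal B(R,b,J)$.

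Fix Borel versions of a basis of $\mathcal E$ and a countable dense subset $\mathcal E_0\subset\mathcal E$. Let $\mathcal A$ consist of the sets $\{e>0\}\setminus(B\cup B')$ with $e\in\mathcal E_0$ and $B,B'\in\mathcal B$. The positivity sets of a finite-dimensional function space form a VC class, and so do balls. Boolean combinations of a bounded number of sets from VC classes again form a VC class [8, Chapter 4]. Hence $\mathcal A$ has finite VC dimension.

Let $h$ be a non-zero secant, rescaled so that $\|h\|=1$. Choose $e\in\mathcal E_0$ with $\|h-e\|\le1/8$. Since $\int e\,dx=0$, the set $A=\{e>0\}\setminus(B\cup B')$ satisfies
$$h(A)\ge\Big(\frac12-\frac1{16}\Big)\|e\|-\frac18\ge\frac7{16}\cdot\frac78-\frac18>\frac14 .\qquad\square$$

## B. Proof of Theorem 1

### B.1. Upper Bound

Put
$$Z=\sup_{A\in\mathcal A}\max\big\{|\hat P(A)-P(A)|,\ |\hat Q(A)-Q(A)|\big\}.$$
For $n$ observations and a class of VC dimension at most $V$, the expected uniform deviation is at most $C\sqrt{V/n}$. The deviation exceeds its mean by more than $\sqrt{u/(2n)}$ with probability at most $e^{-u}$ [8, Chapters 2–4]. These facts give the stated bounds on $Z$. The rest of the argument is deterministic, and it applies to the population version with $Z=0$.

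Write $a_p=1-\varepsilon_p$, $a_q=1-\varepsilon_q$ and $\Delta=2(\eta+Z)/(1-\varepsilon)$. Let $B$ be the outlier region of the configuration. For $A\in\mathcal A$ disjoint from $B$,
$$|\hat P(A)/a_p-p(A)|\le\Delta/2,\qquad|\hat Q(A)/a_q-q(A)|\le\Delta/2.\tag{10}$$
Since $1/a_p,1/a_q\in I_{\varepsilon'}$, we have $T_{\varepsilon'}(f)\le\Delta$.

Let $g=\hat f_{\varepsilon'}$ and $\zeta>0$. There are $s,t\in I_{\varepsilon'}$ and $B'\in\mathcal B$ for which the supremum in (2) is at most $\Delta+\zeta$. Set $\alpha=sa_p$, $\beta=ta_q$ and $c=\max(\alpha,\beta)$. By (10),
$$|(\alpha p-\beta q-g)(A)|\le(1+c)\Delta+\zeta\tag{11}$$
for all $A\in\mathcal A$ disjoint from $B\cup B'$.

Let $h=cf-g$. Both $h$ and $-h$ are positive multiples of secants, so Assumption 1 applies to them.

- If $c=\alpha$, then $\alpha p-\beta q-g=h+(\alpha-\beta)q\ge h$. In (11), choose $A$ with $h(A)\ge\|h\|/4$.
- If $c=\beta$, then $\alpha p-\beta q-g=h-(\beta-\alpha)p\le h$. In (11), choose $A$ with $h(A)\le-\|h\|/4$.

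In both cases,
$$\|cf-g\|\le4(1+c)\Delta+4\zeta .$$
The number $c'=\min(c,1/c)$ lies in $[1-\varepsilon',1]$. Dividing by $c$ when $c>1$, we obtain
$$\min\{\|g-c'f\|,\ \|f-c'g\|\}\le8\Delta+4\zeta .$$
Let $\zeta\downarrow0$ along a sequence on which $c'$ converges. Since $L$ is symmetric, $L(g,f)\le\omega(\varepsilon',8\Delta)$, which is (4). $\square$

### B.2. Lower Bound

Assume $n=N$. If $m<n$, the same construction is applied to the second sample, with $-h$ in place of $h$.

Put $\kappa=\rho(1-\varepsilon)$. Take $f,g\in\mathcal M$ and $c\in[1-\varepsilon,1]$ such that $h=f-cg$ has $\|h\|\le\kappa$. Let $\nu=|h|/\|h\|$, or let $\nu$ be any density if $h=0$. Let $H$ be a density supported in an outlier region.

*Configuration 0.* With $g_\pm$ the positive and negative parts of $g$, define
$$p_0=g_++(1-\|g\|/2)\nu,\qquad q_0=g_-+(1-\|g\|/2)\nu,$$
$$P_0=cp_0+(1-c)H,\qquad Q_0=cq_0+(1-c)H .$$
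This configuration belongs to $\mathcal C(\varepsilon,0)$ and has target $g$. Moreover, $P_0-Q_0=cg$ and $P_0\ge\kappa\nu\ge|h|$.

*Configuration 1.* Define $p_1=P_0+h$ and $q_1=Q_1=Q_0$. These are densities with $p_1-q_1=f$. If $h=0$, let $P_1=p_1=P_0$. Otherwise, put
$$\lambda=\min\{1,\ \eta\kappa/\|h\|\}\in[\eta,1],\qquad P_1=P_0+(1-\lambda)h .$$
Then
$$P_1-(1-\eta)p_1=\eta P_0-(\lambda-\eta)h\ge\big(\eta\kappa/\|h\|-\lambda\big)|h|\ge0,$$
and the left side has mass $\eta$. So this configuration belongs to $\mathcal C(\eta,\eta)\subset\mathcal C(\varepsilon,\eta)$ and has target $f$.

From $P_0\ge\kappa\nu$, we get
$$\chi^2(P_1\,\|\,P_0)\le\frac{(\|h\|-\eta\kappa)_+^2}{\kappa}.\tag{12}$$

Now choose $f,g,c$ attaining $\omega_0$. Then $\|h\|\le\kappa(\eta+N^{-1/2})/2\le\kappa$, and the right side of (12) is at most $1/(4N)$. The Kullback–Leibler divergence between the two laws of the data is therefore at most $1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$.

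The events $\{L(\hat f,f)<\omega_0/2\}$ and $\{L(\hat f,g)<\omega_0/2\}$ are disjoint. Hence at least one of them has probability at most $3/4$ under the configuration with the corresponding target. $\square$

## C. Proof of Theorem 2

Let $\Lambda(v,a)=\sum_iv_i\partial_if_{\theta^*}+af_{\theta^*}$, and let $\mathcal E$ be the range of $\Lambda$. Its elements have integral zero. By (6), there is $\sigma>0$ such that $\|\Lambda(v,a)\|\ge\sigma(|v|+|a|)$.

Choose $\Theta$ so small that, on $\Theta$, both $f_\theta$ and its derivative (in operator norm) are within $\sigma/20$ of their values at $\theta^*$. For $\theta,\theta'\in\Theta$ and $c\in[0,1]$, write
$$h=f_\theta-cf_{\theta'}=(f_\theta-f_{\theta'})+(1-c)f_{\theta'} .$$
Integrating the derivative along the segment from $\theta'$ to $\theta$ gives
$$\|h-\Lambda(\theta-\theta',1-c)\|\le\frac\sigma{20}\big(|\theta-\theta'|+1-c\big).$$
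Consequently,
$$\|h\|\ge\frac{19\sigma}{20}\big(|\theta-\theta'|+1-c\big),\tag{13}$$
and $h$ is within $\|h\|/19$ of $\mathcal E$. Lemma 1 gives Assumption 1.

By (13), the parametrization is bi-Lipschitz and $\omega_{\rm diff}(1,\delta)\le C\delta$. Part (i) now follows from Theorem 1(i) with $\varepsilon'=1$.

Every set $A$ used in (2) lies in $\{|x|\le R\}$. Adding points outside this ball multiplies all the values $\hat P(A)$ by one positive constant, and all the values $\hat Q(A)$ by another. Since $I_1=(0,\infty)$, the function $T_1$ is unchanged. This proves (ii).

For the last assertion, choose $\Theta$ small enough that also $\max_\Theta\|f_\theta\|<2$. Taking $c=1$ in (3) gives $\omega_{\rm diff}(\varepsilon,\delta)\ge\delta/C$ for $\delta\le1$. Any estimator of $\theta$ can be projected onto $\Theta$ without increasing its error. Theorem 1(ii) and the Lipschitz property then give the claim. $\square$

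## D. Proof of Theorem 3

We use the following compactness lemma. Related normal forms for analytic statistical models are obtained by resolution of singularities in [13]. We include a direct proof.

**Lemma 2.** *Let $u\mapsto h_u$ be analytic from a neighborhood of a compact set $U\subset\mathbb R^l$ into a real Banach space $X$. Then $\{h_u/\|h_u\|_X:\ u\in U,\ h_u\ne0\}$ is relatively compact in $X$.*

*Proof.* It suffices to consider a sequence $u_j\to u_0$ in $U$ with $h_{u_j}\neq0$. After translating and rescaling, we may assume that $u_0=0$ and
$$h_u=\sum_\alpha a_\alpha u^\alpha\quad(|u|_\infty<1),\qquad\sum_\alpha\|a_\alpha\|_X<\infty .$$
We discard the finitely many $u_j$ outside this cube.

The operator $T:\ell_1\to X$ that sends the unit vector $e_\alpha$ to $a_\alpha$ is compact. It induces an injective compact operator $\bar T$ on the Banach space $Y=\ell_1/\ker T$. Let $y_u\in Y$ be the class of $(u^\alpha)_\alpha$, so that $\bar Ty_u=h_u$. It is enough to show that $y_{u_j}/\|h_{u_j}\|_X$ is bounded in $Y$.

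The ring of convergent real power series at zero is a Noetherian local ring. Let $\mathfrak m$ be its maximal ideal, and let $\mathcal I$ be the ideal generated by the series $\ell(h_u)$, $\ell\in X^*$. Finitely many of these series generate $\mathcal I$. Hence every element of $\mathcal I$ is $O(\|h_u\|_X)$ near zero.

Fix $\lambda\in Y^*$ and an integer $r\ge1$. Since $\bar T$ is injective, the Hahn–Banach theorem gives $\ell\in X^*$ with $\ell(a_\alpha)=\lambda([e_\alpha])$ for the finitely many $\alpha$ with $|\alpha|<r$. Thus, the convergent series $\lambda(y_u)$ lies in $\mathcal I+\mathfrak m^r$. Krull's intersection theorem gives $\bigcap_r(\mathcal I+\mathfrak m^r)=\mathcal I$. Therefore $\lambda(y_u)=O(\|h_u\|_X)$ near zero.

The sequence $y_{u_j}/\|h_{u_j}\|_X$ is thus weakly bounded. By the uniform boundedness principle, it is bounded. $\square$

Apply Lemma 2 to $h_u=f_\theta-cf_{\theta'}$, with $u=(\theta,\theta',c)\in\Theta^2\times[0,1]$. The normalized secants contain a finite $1/10$-net $h_1,\dots,h_r$. Its span satisfies the hypothesis of Lemma 1, which gives Assumption 1. This step uses only analyticity and compactness.

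Choose functionals $\ell_i$ of norm one with $\ell_i(h_i)=1$, and put $|h|_*=\max_i|\ell_i(h)|$. Every secant satisfies $\|h\|/2\le|h|_*\le\|h\|$. Define $\omega_*(\delta)$ by (3), with $|\cdot|_*$ in both the loss and the constraint. Then
$$\omega_*(\delta/2)\le\omega_{\rm diff}(\varepsilon,\delta)\le2\omega_*(\delta).$$
Since $\mathcal M$ is connected and has more than one element, $\omega_{\rm diff}(\varepsilon,\delta)\ge\delta$ for small $\delta$.

We use two facts about the structure $\mathbb R_{\rm an}$ [14,15]:

- The restriction of an analytic function to a compact semialgebraic subset of its domain is definable. Functions obtained from definable ones by first-order formulas are also definable.
- A positive bounded definable function on $(0,1)$ is asymptotic to $C\delta^\gamma$ as $\delta\downarrow0$, for some $C>0$ and rational $\gamma\ge0$.

The functions $\ell_i(f_\theta)$ are analytic, so these facts apply to $\omega_*$. Together with monotonicity and boundedness, they give
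$$\omega_{\rm diff}(\varepsilon,\delta)\asymp\min(1,\delta)^\gamma\qquad(\delta>0).$$
The linear lower bound above forces $\gamma\le1$. Compactness gives $\max_{\mathcal M}\|f\|<2$, so Theorem 1 and Jensen's inequality yield the rate. Finally, $\gamma>0$ exactly when $\omega_{\rm diff}(\varepsilon,0)=0$, which is (5). $\square$

## E. Proof of Theorem 4 and Corollary 2

The map $\xi\mapsto\phi_\xi$ extends holomorphically to complex parameters near each real one, with a common Gaussian majorant. By Cauchy's estimates, it is analytic into $L_1(e^{|x|}dx)$, and hence into $L_1$. Assumption 1 follows as in Appendix D. Compactness gives $\max_{\mathcal M}\|f\|<2$.

Since $\omega_{\rm dist}\le\omega_{\rm diff}$, Theorem 1 and Jensen's inequality reduce Theorem 4 to the following two bounds, for $\varepsilon\le\varepsilon_0$:
$$\omega_{\rm diff}(\varepsilon,\delta)\le C\big(\delta+\varepsilon^{5/6}\delta^{1/6}\big)\qquad(\delta\ge0),\tag{14}$$
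$$\omega_{\rm dist}(\varepsilon,\delta)\ge C^{-1}\big(\delta+\varepsilon^{5/6}\delta^{1/6}\big)\qquad(0\le\delta\le1).\tag{15}$$
In their proofs, all constants depend only on $d$, $K$ and $\varepsilon_0$.

### E.1. Three Polynomials

For $|z|<\pi$, let
$$S(z)=\log\frac{\sinh z}{z}=\frac{z^2}6-\frac{z^4}{180}+O(z^6).$$
With $A=a^2$, direct expansion gives
$$\log(1+rt)+S\big(at(1+rt)\big)=rt+\Big(\frac A6-\frac{r^2}2\Big)t^2+\frac{\Phi_3}3t^3+\frac{\Phi_4}{180}t^4+\frac{\Phi_5}{45}t^5+O(t^6),\tag{16}$$
where
$$\Phi_3=r^3+Ar,\qquad\Phi_4=-45r^4+30Ar^2-A^2,\qquad\Phi_5=9r^5-A^2r .$$
These polynomials satisfy $\Phi_j(\lambda^2A,\lambda r)=\lambda^j\Phi_j(A,r)$. Write $\Phi=(\Phi_3,\Phi_4,\Phi_5)$.

**Lemma 3.** *There is an absolute constant $C$ such that*
$$|A-\tilde A|+|r-\tilde r|\le C\,|\Phi(A,r)-\Phi(\tilde A,\tilde r)|$$
*whenever $A,\tilde A\ge0$ and $\max(A,\tilde A,|r|,|\tilde r|)=1$.*

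*Proof.* We first show that $\Phi$ is injective on $\{A\ge0\}$. If $\Phi_3=0$, then $r=0$, and $\Phi_4=-A^2$ determines $A$. If $\Phi_3=k\ne0$, then $kr>0$ and $A=k/r-r^2$. In this case,
$$\Phi_5=8r^5+2kr^2-k^2/r .$$
The derivative of the right side is $40r^4+4kr+k^2/r^2>0$. So $\Phi_5$ determines $r$, and hence $A$.

Next, the differential of $\Phi$ is injective at every non-zero point of $\{A\ge0\}$. The Jacobian determinant of $(\Phi_3,\Phi_5)$ is $r(45r^4+6Ar^2+A^2)$, which is non-zero if $r\ne0$. At $r=0$, the Jacobian determinant of $(\Phi_3,\Phi_4)$ is $2A^2$.

Suppose that the inequality fails along a sequence of pairs, with constants tending to infinity. Pass to a convergent subsequence. By injectivity, the two limit points coincide, and by the normalization this point is not the origin. This contradicts the injectivity of the differential there. $\square$

### E.2. Proof of (14)

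We show that
$$(1-c)\|g\|^6\le C\|f-cg\|\qquad(f,g\in\mathcal M,\ \ 1-\varepsilon_0\le c\le1).\tag{17}$$
This implies (14), because
$$\|f-g\|\le\|f-cg\|+(1-c)^{5/6}\big((1-c)\|g\|^6\big)^{1/6}.$$

First let $d=1$, with any compact parameter set. For $g=\phi_{(\mu_1,\sigma_1^2)}-\phi_{(\mu_2,\sigma_2^2)}$, put
$$a=\frac{\mu_1-\mu_2}2,\qquad v=\frac{\sigma_1^2-\sigma_2^2}4,\qquad D=\max(|a|,|v|),\qquad\delta=\|f-cg\|.$$
We prove that
$$(1-c)D^6\le C\delta.\tag{18}$$
Since $D$ is bounded, we may assume that $D>0$ and that $\delta/D$ is below a sufficiently small constant.

The Laplace transform of $g$ is
$$G(t)=\int e^{tx}g(x)\,dx=2e^{m(t)}\sinh u(t),\qquad u(t)=at+vt^2,$$
where $m$ is a quadratic polynomial with bounded coefficients and $m(0)=0$. Let $F$ be the transform of $f$, and mark the corresponding quantities with a tilde.

By Lemma 2, the secants normalized in $L_1(e^{|x|}dx)$ have compact closure in the unit sphere of that space. The $L_1$-norm is continuous and positive on this closure, so it is bounded below there. Thus $\int e^{|x|}|f-cg|\,dx\le C\delta$, and
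$$|F(t)-cG(t)|\le C\delta\qquad(t\in\mathbb C,\ |t|\le1).$$

Choose $t_0\in(0,1]$ so that $|u|,|\tilde u|\le1$ on $|t|\le t_0$ for all parameters. Divide $F-cG$, which vanishes at zero, by $2t\exp\{\tilde m+S(\tilde u)\}$. The maximum principle gives
$$\tilde a+\tilde vt=c(a+vt)e^{w(t)}+O(\delta)\qquad(|t|\le t_0),\tag{19}$$
where
$$w=m-\tilde m+S(u)-S(\tilde u).$$
The function $w$ is holomorphic and uniformly bounded on this disc, and $w(0)=0$. In particular, $\tilde a=ca+O(\delta)$. By Cauchy's estimates, (19) also holds for each Taylor coefficient of degree at most five.

Fix $k_0\in(0,t_0/2]$ such that $k_0^4v^2\le1$ for all parameters.

*Case 1: $|a|\le k_0|v|$.* Here $D=|v|$ and $a^4\le v^2$. On the circle $|t|=t_0$, we have $|a+vt|\ge t_0D/2$, and so
$$e^{w(t)}=\frac{\tilde a+\tilde vt}{c(a+vt)}+O(\delta/D).$$
The rational function has no pole on or outside the circle. Its Laurent series on the circle therefore has constant term $\tilde v/(cv)$ and no positive powers.

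Comparing constant terms gives $\tilde v=cv+O(\delta)$. Comparing the other terms shows that the Taylor coefficients of $e^w$ of degrees one to four are $O(\delta/D)$. The same then holds for $w$. The coefficient of $t^4$ in $w$ is
$$\frac{v^2-\tilde v^2}6-\frac{a^4-\tilde a^4}{180}=\frac{(1-c^2)v^2}6-\frac{(1-c^4)a^4}{180}+O(\delta)\ \ge\ \frac7{45}(1-c^2)v^2-C\delta .$$
Hence $(1-c)D^3\le C\delta$, which implies (18).

*Case 2: $|a|>k_0|v|$.* Here $D\asymp|a|$, the ratio $r=v/a$ is bounded, and $\tau=\delta/|a|$ is small. The first two coefficients in (19) show that $\tilde a=ca(1+O(\tau))\neq0$ and that $\tilde r=\tilde v/\tilde a$ is bounded. Dividing (19) by $\tilde a$ gives
$$1+\tilde rt=(1+rt)e^{w(t)}+O(\tau).$$
For a power series with constant term one, each coefficient of its logarithm is a polynomial in its coefficients. We may therefore compare the logarithms of $1+\tilde rt$ and $(1+rt)e^{w(t)}$ in degrees three, four and five. The quadratic $m-\tilde m$ does not contribute, and (16) yields
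$$|\Phi(a^2,r)-\Phi(\tilde a^2,\tilde r)|\le C\tau .$$

Let $\lambda=\max(|a|,|\tilde a|,|r|,|\tilde r|)$, so that $|a|\le\lambda\le C$. Homogeneity and Lemma 3 give
$$|a^2-\tilde a^2|\le C\lambda^2\cdot\frac{\tau}{\lambda^5}\le\frac{C\delta}{a^4}.$$
Since $a^2-\tilde a^2=(1-c^2)a^2+O(\delta)$, we obtain $(1-c)a^6\le C\delta$. This proves (18).

Now let $d$ be arbitrary. Taking the marginal along a unit vector $e$ does not increase the $L_1$-norm. The marginal normal parameters lie in one compact set for all $e$. Hence (18) gives $(1-c)D_e^6\le C\|f-cg\|$, where $D_e$ is the value of $D$ for the marginal of $g$. Finally,
$$\|g\|\le C\big(|\mu_1-\mu_2|+\|\Sigma_1-\Sigma_2\|_{\rm op}\big)\le C'\sup_eD_e .$$
This proves (17). $\square$

### E.3. Proof of (15)

For $0<r<1$, let $a(r)=(1/r-r^2)^{1/2}$. Then $a'(r)<0$ and $\Phi_3(a(r)^2,r)=1$. Moreover,
$$\Psi(r):=\Phi_4(a(r)^2,r)=32r-76r^4-r^{-2}.$$
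This function is strictly concave, with $\Psi'(1/2)>0>\Psi'(1)$. It therefore has a maximum at some $r_*\in(1/2,1)$.

For $r\le r_*$ close to $r_*$, there is a unique $\tilde r\ge r_*$ with $\Psi(\tilde r)=\Psi(r)$, and $\tilde r$ depends continuously on $r$. We keep $r$ and $\tilde r$ in a fixed compact subinterval of $(0,1)$. Put $c=a(\tilde r)/a(r)$. Then $1-c\asymp\tilde r-r$, and $1-c$ takes every value in some interval $[0,c_1]$ with $0<c_1<1$.

Let $M_0(t)$ be the Laplace transform of $\phi_{\xi_0}$, where $\xi_0$ is an interior point of $K$. Set
$$u_r(z)=a(r)z(1+rz),\qquad m_r(z)=-rz+\Big(\frac{r^2}2-\frac{a(r)^2}6\Big)z^2 .$$
For small $|s|$, define $f_{s,r}$ by its Laplace transform
$$M_0(t)\big\{e^{m_r(z)+u_r(z)}-e^{m_r(z)-u_r(z)}\big\},\qquad z=st_1 .$$
Both terms are transforms of normal densities with parameters close to $\xi_0$. Hence $f_{s,r}\in\mathcal M$, and $f_{s,r}$ is a smooth $L_1$-valued function of $(s,r)$. By (16), its transform equals
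$$2M_0(t)\,a(r)\,z\,\exp\Big\{\frac{z^3}3+\frac{\Psi(r)z^4}{180}+O(z^5)\Big\}.\tag{20}$$

Let $h_s=f_{s,\tilde r}-cf_{s,r}$. By (20), the Fourier transform of $h_s$ is $O(s^6)$ at each fixed frequency. Thus, the derivatives of $s\mapsto h_s$ of orders zero to five vanish at $s=0$. Smoothness in $r$ gives
$$\|\partial_s^6h_s\|\le C\{(\tilde r-r)+(1-c)\}\le C'(1-c).$$
Taylor's formula then yields
$$\|h_s\|\le C(1-c)s^6.\tag{21}$$

Also by (20), $f_{0,r}=0$ and $\partial_sf_{s,r}|_{s=0}\ne0$. Hence $\|f_{s,r}\|\asymp s$ for small $s>0$, uniformly in $r$. For such $s$,
$$\|f_{s,r}\|-\|f_{s,\tilde r}\|\ge(1-c)\|f_{s,r}\|-\|h_s\|\ge C^{-1}(1-c)s.\tag{22}$$

If $0<\delta\le\varepsilon$, take $1-c=c_1\varepsilon$ and $s=c_2(\delta/\varepsilon)^{1/6}$, with a small constant $c_2>0$. Then (21) gives $\|h_s\|\le\delta$, and (22) gives $\omega_{\rm dist}(\varepsilon,\delta)\ge C^{-1}\varepsilon^{5/6}\delta^{1/6}$.

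For any $\delta\le1$, the pair $(f_{s,r},0)$ with $s=c_2\delta$ gives $\omega_{\rm dist}(\varepsilon,\delta)\ge C^{-1}\delta$. When $\delta>\varepsilon$, we have $\delta\ge\varepsilon^{5/6}\delta^{1/6}$. These bounds prove (15), and Theorem 4 follows. $\square$

### E.4. Proof of Corollary 2

Let $\kappa=\rho(1-\varepsilon_0)$. Apply the construction of Appendix E.3 with $\varepsilon=\varepsilon_0$ and $\delta=\kappa\eta$. It gives $f,g\in\mathcal M$, with $g\ne0$, and $c\in[1-\varepsilon_0,1]$ such that
$$\|f-cg\|\le\kappa\eta,\qquad L_{\rm dist}(f,g)\ge C^{-1}\eta^{1/6}.$$
By (12), the two configurations of Appendix B.2 have the same $(P,Q)$. Configuration 0 lies in $\mathcal C(\varepsilon_0,0)$, so a functional of the first kind returns $g$.

The pseudo-spherical functional minimizes
$$-\int|g'|^{\alpha}\operatorname{sign}(g')\,d(P-Q)\Big/\Big(\int|g'|^{1+\alpha}dx\Big)^{\alpha/(1+\alpha)}$$
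over $g'\in\mathcal M\setminus\{0\}$. Since $P-Q=cg$, Hölder's inequality shows that the minimizers are the positive multiples of $g$ in $\mathcal M$. Inequality (17), which holds for every choice of $\varepsilon_0<1$, shows that $g$ is the only such multiple. So this functional also returns $g$.

Configuration 1 lies in $\mathcal C(\eta,\eta)$ and has target $f$, which gives the lower bound. The bound for $\hat f_\eta$ follows from (4) with $Z=0$ and from (14). $\square$

## F. Proof of Proposition 1

Under (9), the set where the ratio exceeds one is an interval or the complement of an interval. Hence $\|p-q\|=2\sup_A|p(A)-q(A)|$, where $A$ ranges over intervals. By the VC bound in Appendix B.1, the estimator $2\sup_A|\hat P(A)-\hat Q(A)|$ has risk at most $4\varepsilon+CN^{-1/2}$.

For the lower bound, fix $r(x)=e^{x-1/2}$ and let $q_0$ be the standard normal density. Then $rq_0$ is the normal density with mean one and variance one, and $\|rq_0-q_0\|<0.8$.

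Choose two unit intervals in $\{|x|>R\}$, with $r\le1/4$ on the first and $r\ge4$ on the second. Let $q_1$ be the mixture of the two uniform densities for which $\int rq_1\,dx=1$. The second interval has weight at most $1/4$, so
$$\|rq_1-q_1\|=2\int(1-r)_+q_1\,dx\ge\frac98 .$$
For $w\in[0,1]$, put $q_w=(1-w)q_0+wq_1$ and $p_w=rq_w$. Every pair $(p_w,q_w)$ satisfies (9). Its distance $\int|r-1|q_w\,dx$ is affine in $w$, with slope greater than $0.3$.

The pair $(p_\varepsilon,q_\varepsilon)$ is an uncontaminated member of the model. It is also a contamination of $(p_0,q_0)$ by outliers in $\{|x|>R\}$. These two configurations give the same law of the data, so every estimator has maximum risk at least $0.15\varepsilon$.

Finally, compare the uncontaminated pairs with $w=1/2$ and $w=1/2+\tau$, where $\tau=1/(6\sqrt N)$. The $\chi^2$-divergence for one observation from either sample is at most $4\tau^2$. The Kullback–Leibler divergence for all the data is thus at most $8N\tau^2<1/4$. The two-point argument of Appendix B.2 gives a lower bound of order $N^{-1/2}$. $\square$
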